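# Parallel covariance estimation from loss evaluations: a minimax staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance matrix of an *M*-estimator can be estimated by evaluating the loss at perturbed parameter values. We determine what $K$ exact evaluations, made in $r$ parallel rounds, can achieve as the dimension $p$ grows. The Hessian $H$ has eigenvalues in a fixed interval $[1,\kappa]$, and the contrast $a$ is specified after the evaluations. Fix integers $r,m\ge1$ and a positive continuous function $f$, and let $p^{2-1/m}\ll K\ll p^{2-1/(m+1)}$. The minimax logarithmic error for $a^\top f(H)a$ then converges to the logarithmic error of the best polynomial approximation to $f$ of degree $2rm$. The lower bound allows arbitrary linear measurements of $H$. Independent Gaussian perturbations attain exactly degree $m$, and one round designed for a known contrast attains exactly degree $2m+2$. For sandwich matrices with both factors well conditioned, and $p\ll K<p^2$, uniformly consistent standard errors exist if and only if $r\log p/\log(p^2/K)\to\infty$. We also find the exact worst-case inflation of honest confidence intervals in a Gaussian model with quadratic loss.

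*Keywords:* Covariance matrix estimation; Gaussian random perturbation; *M*-estimators; Minimax risk; Parallel computing

## 1. Introduction

An *M*-estimator minimizes an average loss. Inference based on it rests on a covariance matrix of the form $H^{-1}SH^{-1}$ (White, 1982), where $H$ is the Hessian of the average loss and $S$ is the covariance of the individual gradients. When the loss is available only as a computer program, both matrices must be obtained from loss values. One may use numerical derivatives (Hong et al., 2015) or random perturbations (Spall, 2005). Zhou et al. (2022) evaluate the loss at $K$ independent Gaussian perturbations of the estimate. Their method needs no refitting, and all its evaluations can run at once. They prove consistency as $K$ and the sample size grow, with the dimension $p$ fixed.

This leaves open how much parallel evaluation a standard error requires. About $p^2/2$ evaluations recover all of $H$ in one round. An iterative solver uses only a multiple of $p$ evaluations per round, but needs more rounds to gain accuracy. We want to know what is possible between these extremes, and whether independent Gaussian perturbations are the right design.

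Related lower bounds fall into two groups. The first counts sequential queries for solving a linear system or minimizing a convex function (Braverman et al., 2020; Dereziński et al., 2026; Dorn et al., 2026). The second concerns linear sketches for matrix norms and for testing positive semidefiniteness (Li et al., 2014; Li and Woodruff, 2016; Needell et al., 2022). The closest result on rounds is that of Kacham and Woodruff (2023), for low-rank matrix recovery. The closest statistical result is that of Kong and Valiant (2018), who estimate explained variance from fewer observations than dimensions by polynomial approximation. To our knowledge, this literature does not determine the joint effect of rounds and evaluations on variance estimation, or an exact limiting risk.

We show that the answer is a staircase. Suppose the condition number of $H$ is bounded, and the evaluations must serve a contrast that is specified afterwards. With $r$ rounds and $p^{2-1/m}\ll K\ll p^{2-1/(m+1)}$, one can estimate the quadratic forms of polynomials in $H$ of degree $2rm$. In the worst case nothing better is possible, even in the leading constant. Thus the limiting risk does not change between consecutive thresholds $p,p^{3/2},p^{5/3},\ldots$.

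Two features of this result are of practical interest. First, rounds and evaluations combine through the product $rm$. Second, the design matters. Independent Gaussian perturbations give degree $m$ however their values are processed. Adding coordinate vectors to a smaller number of Gaussian vectors gives degree $2m$ at the same cost, still in one round.

Several ingredients are borrowed. Products of independent sketches, and related unbiased moment estimators, appear in Li et al. (2014), Kong and Valiant (2017, 2018) and, with several passes, Braverman et al. (2018). The use of best polynomial approximation in lower bounds follows Lepski et al. (1999) and Cai and Low (2011). Montanaro and Shao (2024) encode such approximation errors in tridiagonal matrices. Our hard instance is a Gaussian form of pointer chasing (Nisan and Wigderson, 1993). The main new steps are Lemmas 2 and 3, which bound what $r$ rounds of linear measurements reveal about this instance.

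Section 2 gives the estimator and the theorems. Section 3 tabulates the limits, and Section 4 discusses what remains open. Proofs are in the Appendices.

## 2. Methodology

We first treat a general function of the Hessian. The sandwich matrix and confidence intervals follow in subsection 2.4. Throughout, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms.

### 2.1. Perturbations and rounds

Let $\mathcal L(\theta)=N^{-1}\sum_{i=1}^N\ell(X_i,\theta)$, where $\ell$ is twice continuously differentiable in $\theta\in\mathbb R^p$. Let $\hat\theta$ be an interior minimizer, and put
$$g_i=\dot\ell(X_i,\hat\theta),\qquad S=N^{-1}\sum_{i=1}^N g_ig_i^\top,\qquad H=\ddot{\mathcal L}(\hat\theta).$$
Since $\sum_i g_i=0$, as $\sigma\to0$ we have
$$2\sigma^{-2}\{\mathcal L(\hat\theta+\sigma\delta)-\mathcal L(\hat\theta)\}\to\delta^\top H\delta, \tag{2.1}$$
$$\sigma^{-1}\{\ell(X_i,\hat\theta+\sigma\delta)-\ell(X_i,\hat\theta)\}\to g_i^\top\delta. \tag{2.2}$$
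We take these limits as the answer to one evaluation in direction $\delta$. If only the average loss is reported, the answer is (2.1) alone. Our estimators depend continuously on the answers, so their versions with step $\sigma$ converge to them as $\sigma\to0$. Our lower bounds use quadratic losses, for which other step sizes reveal nothing more.

An *$(r,K)$-procedure* chooses at most $K$ directions in at most $r$ batches. Each batch may depend on earlier answers and on independent randomness. After the last batch the procedure receives a unit vector $a$, such as a new covariate direction, and reports a variance estimate $\hat v>0$. Its rules are measurable and defined for all answer sequences. Computation between evaluations is unrestricted.

Except in Theorem 4, the data are held fixed, and the target is the variance that exact derivatives would give. We use two conditions.

(C1) The number $\kappa>1$ is fixed, and $H$ belongs to $\mathcal H=\{H=H^\top:I_p\preceq H\preceq\kappa I_p\}$. The function $f$ is fixed, positive and continuous on $[1,\kappa]$.

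(C2) The integers $r,m\ge1$ are fixed. As $p\to\infty$, (a) $K/p^{2-1/m}\to\infty$ and (b) $K/p^{2-1/(m+1)}\to0$.

### 2.2. A product estimator

One round of $2p+1$ evaluations gives the vector $Hx$, because
$$2e_j^\top Hx=(x+e_j)^\top H(x+e_j)-x^\top Hx-e_j^\top He_j. \tag{2.3}$$
When (2.2) is available, the coordinate directions $e_1,\ldots,e_p$ also give $S$ after the first round.

Call a product of factors from $\{H,S,I_p\}$ a *word*. Write a word of length $2rm$ as $L_1R_1\cdots L_mR_m$, where each $L_l$ and $R_l$ has $r$ factors. Draw independent $p\times s$ standard Gaussian matrices $\Omega_1,\ldots,\Omega_m$. By (2.3), all the matrices $L_l\Omega_l$ and $R_l^\top\Omega_l$ can be computed together in $r$ rounds, using $O(ps)$ evaluations. We estimate the word by
$$\prod_{l=1}^m\Big\{s^{-1}(L_l\Omega_l)(R_l^\top\Omega_l)^\top\Big\}. \tag{2.4}$$
Each Gaussian matrix therefore accounts for $r$ factors on either side of it.

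The design of Zhou et al. (2022) uses $K$ independent $N(0,I_p)$ directions. We call it the *independent design*. For a pair of its directions, form
$$Y=\tfrac14(\delta^\top H\delta-\delta'^\top H\delta')(\delta\delta^\top-\delta'\delta'^\top). \tag{2.5}$$
Split the directions into $m$ groups of disjoint pairs, and average $Y$ within each group. In a word of length at most $m$, replace each occurrence of $H$ by a different group average.

**Proposition 1.** *Assume (C2)(a) and $H,S\in\mathcal H$. Let $W$ be a fixed linear combination of words of length at most $2rm$. For large $p$, (2.4) gives an $(r,K)$-procedure with an unbiased estimator $\hat W$ satisfying*
$$\sup_{|a|=1}E\{a^\top(\hat W-W)a\}^2\le C\,\frac pK\Big(1+\frac{p^2}K\Big)^{m-1}\to0,$$
*where $C$ does not depend on $p,K,H$ or $S$. Under the independent design, (2.5) gives the same conclusion for words of length at most $m$. Words not involving $S$ need only (2.1).*

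### 2.3. Minimax limits for functions of the Hessian

For procedures that observe (2.1), define
$$R_f(r,K)=\inf_{(r,K)\text{-procedures}}\ \sup_{H\in\mathcal H}\ \sup_{|a|=1}E\left|\log\frac{\hat v}{a^\top f(H)a}\right|.$$
The choice $f(x)=1/x$ gives the inverse information, when only the total log-likelihood can be evaluated. The choice $f(x)=x^{-2}$ gives the sandwich matrix with $S=I_p$. Put
$$\Lambda_d(f)=\min\{\lambda: f\le Q\le\lambda f\text{ on }[1,\kappa]\text{ for some polynomial }Q\text{ of degree at most }d\}.$$
Then $\frac12\log\Lambda_d(f)$ is the smallest uniform distance between $\log f$ and the logarithm of a positive polynomial of degree at most $d$.

**Theorem 1.** *Under (C1)–(C2),*
$$R_f(r,K)\to\tfrac12\log\Lambda_{2rm}(f).$$
*The upper bound needs only part (a) of (C2). The lower bound needs only part (b), and it remains true if each evaluation may be any linear measurement $\operatorname{tr}(MH)$.*

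The next theorem treats two other versions of the one-round problem.

**Theorem 2.** *Assume (C1)–(C2) with $r=1$.*

*(i) Under the independent design, the minimax risk converges to $\frac12\log\Lambda_m(f)$. This holds whether $a$ is fixed or ranges over the unit sphere.*

*(ii) If $a$ is fixed and the design may depend on it, the minimax risk converges to $\frac12\log\Lambda_{2m+2}(f)$.*

**Remark.** A Hessian–vector product consists of $p$ linear measurements, and (2.4) uses only such products. Hence Theorem 1 also gives the limiting risk for $\lfloor K/p\rfloor$ Hessian–vector products made in $r$ rounds.

### 2.4. Sandwich covariance and confidence intervals

Now let the procedure observe both (2.1) and (2.2), with $N>p$. Define $R_{\rm sw}(r,K)$ as above, with target $a^\top H^{-1}SH^{-1}a$. The supremum also ranges over all gradients $g_i$ with sum zero and $S\in\mathcal H$. Write
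$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Theorem 3.** *Fix $\kappa>1$.*

*(i) Under (C2), with $d=2rm$,*
$$\kappa^{-1}(d+1)\rho^{d+1}\le\liminf R_{\rm sw}(r,K)\le\limsup R_{\rm sw}(r,K)\le4\kappa^3(d+1)\rho^d.$$
*Under the independent design the same bounds hold with $d=m$.*

*(ii) Let $r\ge1$ and $K$ depend on $p$, with $K/p\to\infty$ and $K<p^2$. Then $R_{\rm sw}(r,K)\to0$ if and only if*
$$\frac{r\log p}{\log(p^2/K)}\to\infty.$$

With a bounded number of rounds, consistency thus requires $K=p^{2-o(1)}$. It does not require as many evaluations as $H$ has entries: one round with $K=\lfloor p^2/\log p\rfloor$ suffices. The lower bound concerns problems in which $S$ need not equal $H$. If $S=H$ is known and (2.2) is available, $p$ evaluations suffice.

We finally turn to intervals. Consider observations $X_i=(H,Z_i)$ with a common $H\in\mathcal H$, and
$$\ell(X_i,\theta)=\tfrac12\theta^\top H\theta-Z_i^\top\theta,\qquad Z_i\overset{\rm iid}\sim N(H\theta_0,I_p). \tag{2.6}$$
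Here $\hat\theta\sim N(\theta_0,H^{-2}/N)$. For $0<\alpha<1$, the exact Wald interval for $a^\top\theta_0$ has length $2z_{1-\alpha/2}(a^\top H^{-2}a/N)^{1/2}$.

An interval procedure sees $\hat\theta$ and all $N$ loss values at $K$ points chosen in $r$ rounds. It then receives $a$. It is *honest* if its coverage is at least $1-\alpha-o(1)$, uniformly in $(\theta_0,H,a)$. It has *inflation at most $\lambda$* if its length is at most $\lambda$ times the Wald length with probability tending uniformly to one.

**Theorem 4.** *In model (2.6), under (C1)–(C2) and for any sequence of sample sizes, the infimum of the inflations of honest procedures is $\Lambda_{2rm}(x^{-2})^{1/2}$.*

## 3. Numerical illustration

For $f(x)=1/x$ the limit has a closed form. The relative error $1-xQ(x)$ is an arbitrary polynomial of degree at most $d+1$ with value one at zero. By the extremal property of Chebyshev polynomials, its least uniform norm on $[1,\kappa]$ is $2\rho^{d+1}/(1+\rho^{2d+2})$. Rescaling $Q$ gives
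$$\Lambda_d(1/x)^{1/2}=\frac{1+\rho^{d+1}}{1-\rho^{d+1}}.$$
This is the limiting factor by which the best estimator misses the variance in the worst case. Table 1 evaluates it. The entries are asymptotic values, not simulation results.

**Table 1.** Limiting error factor for $a^\top H^{-1}a$ when $\kappa=25$.

| Evaluations | Independent design | Best single round | Single round, known $a$ | Best two rounds |
|---|---|---|---|---|
| $p\ll K\ll p^{3/2}$ | 2.600 | 1.842 | 1.303 | 1.303 |
| $p^{3/2}\ll K\ll p^{5/3}$ | 1.842 | 1.303 | 1.124 | 1.053 |
| $p^{5/3}\ll K\ll p^{7/4}$ | 1.492 | 1.124 | 1.053 | 1.010 |

## 4. Discussion

For well-conditioned Hessians and exact evaluations, the value of a parallel budget is summarized by one integer, the polynomial degree it can reach. The estimator (2.4) reaches the best possible degree when the contrast is specified after the evaluations.

Several questions remain. For a contrast known in advance and $r\ge2$, computing $H^ra$ alongside (2.4) gives degree $2r(m+1)$. We have proved the matching lower bound only for $r=1$. We have also not found the risk when $K$ is a constant multiple of a threshold. Finally, our limits keep $\kappa$ fixed and ignore rounding error. The lower-bound construction uses geometrically growing blocks, so it says little about moderate $p$.

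## Appendix

Appendix A gives four lemmas. Appendices B–E prove the results of Section 2. Constants may depend on fixed quantities, but never on $p$ or $K$. We write TV for total variation distance.

### Appendix A. Useful lemmas

**Lemma 1.** *Let $\hat B_1,\ldots,\hat B_m$ be independent random $p\times p$ matrices with means $B_l$. Suppose $\|B_l\|\le M$ and $\operatorname{var}(x^\top\hat B_ly)\le\nu|x|^2|y|^2$ for all $x,y$. For a unit vector $a$, the variable $a^\top\hat B_1\cdots\hat B_ma$ has mean $a^\top B_1\cdots B_ma$ and variance at most $m\nu(M^2+p\nu)^{m-1}$.*

**Proof.** Put $\xi_{m+1}=a$ and $\xi_l=\hat B_l\xi_{l+1}$. Summing over coordinates gives $E|\xi_l|^2\le(M^2+p\nu)E|\xi_{l+1}|^2$. The estimation error is
$$\sum_{l=1}^m a^\top B_1\cdots B_{l-1}(\hat B_l-B_l)\xi_{l+1}.$$
These terms are centered and uncorrelated. The $l$th has variance at most $\nu M^{2(l-1)}(M^2+p\nu)^{m-l}$. ∎

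The other lemmas concern the following *Gaussian chain*. Fix $k\ge1$, $c\in(0,1)$ and $\eta\in(0,1/4)$. Put $n_j=\lfloor\eta^{k-j}p\rfloor$ for $0\le j<k$, and $n_k=p-\sum_{j<k}n_j$. All $n_j$ have order $p$, and $n_{j-1}/n_j\le2\eta$ for large $p$.

Let $G_j\in\mathbb R^{n_j\times n_{j-1}}$ have independent $N(0,1/n_j)$ entries. Let $u_0\sim N(0,I_{n_0}/n_0)$ and $\zeta_j\sim N(0,I_{n_j}/n_j)$, with all these variables independent. Define
$$u_j=cG_ju_{j-1}+(1-c^2|u_{j-1}|^2)_+^{1/2}\zeta_j,\qquad 1\le j\le k.$$
Given $u_{j-1}$ with $c|u_{j-1}|\le1$, the vector $u_j$ is $N(0,I/n_j)$. By induction,
$$|u_j|\to_p1,\qquad |u_j-G_ju_{j-1}|^2\to_p2(1-c). \tag{A.1}$$
The singular values of $G_j$ are within $(n_{j-1}/n_j)^{1/2}+t$ of one with probability at least $1-2e^{-n_jt^2/2}$ (Vershynin, 2012, Corollary 5.35). Let $U_j$ be the isometry in the polar decomposition of $G_j$. Then
$$\Pr(\|G_j-U_j\|\le2\sqrt\eta)\to1,\qquad E(\|G_j\|-2)_+\to0. \tag{A.2}$$

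A *block procedure* measures the matrices $G_j$ but does not see the vectors $u_j$. In round $t\le r$, it chooses for each $j$ a subspace $V_{jt}$ of $n_j\times n_{j-1}$ matrices, orthogonal to its earlier choices for that $j$. It observes the projection $\Delta_{jt}$ of $G_j$ onto $V_{jt}$. The choices may depend on previous rounds and on independent randomness. We require $\dim V_j\le K$, where $V_j=\bigoplus_tV_{jt}$. Let $\mathcal T$ be the transcript, including that randomness.

Orthogonal projections of an isotropic Gaussian vector are independent. Induction over the rounds therefore gives two facts, in which $\Pi_V$ is the projection onto $V$.

(F1) Given the history before round $t$, the matrices $\Delta_{1t},\ldots,\Delta_{kt}$ are independent centered Gaussians with covariances $\Pi_{V_{jt}}/n_j$.

(F2) Given $\mathcal T$, the matrices $G_j$ are independent Gaussians with means $\bar G_j=\sum_t\Delta_{jt}$ and covariances $(I-\Pi_{V_j})/n_j$.

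**Lemma 2.** *Fix $r$ and put $q=K/p^2$. For any sequence of block procedures,*
$$\|\bar G_k\cdots\bar G_1\|_F^2=O_p\big(p\,q^{\lceil k/(2r)\rceil}\big).$$

**Proof.** Expand the product into $r^k$ terms. It suffices to bound one term $D_k\cdots D_1$, where $D_j=\Delta_{j,t_j}$ and the labels $t_j\in\{1,\ldots,r\}$ are fixed.

Call $j$ a *valley* if no adjacent index has a smaller label. From any other index we can move to a neighbor with a strictly smaller label. Hence every index is within distance $r-1$ of a valley. Choose one valley within this distance of each of the indices $1,1+2r,1+4r,\ldots$ that do not exceed $k$. This gives a set $\mathcal V$ of $\lceil k/(2r)\rceil$ valleys, any two of which differ by at least two.

Order the indices by increasing label, breaking ties in favor of members of $\mathcal V$. Reveal the factors in this order. At each stage the revealed indices form maximal intervals. We claim that the product over each such interval $\mathcal I$ has squared Frobenius norm
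$$O_p\big(p\,q^{\#(\mathcal I\cap\mathcal V)}\big). \tag{A.3}$$

Suppose $j$ is revealed next. If $j\in\mathcal V$, its neighbors come later, so it forms an interval by itself. Then (A.3) follows from $E\|D_j\|_F^2\le K/n_j=O(pq)$.

Otherwise the new product is $AD_jB$, where $A$ and $B$ are the products over the adjacent revealed intervals. An empty product is an identity matrix and satisfies (A.3). Condition on the history before round $t_j$ and on the factors already revealed. This fixes $A$ and $B$. By (F1), $D_j$ is still centered Gaussian with covariance at most $I/n_j$. Thus the conditional expectation of $\|AD_jB\|_F^2$ is at most
$$\|A\|_F^2\|B\|_F^2/n_j.$$
The conditional Markov inequality gives (A.3) for the joined interval. The last interval is $\{1,\ldots,k\}$, which proves the lemma. ∎

**Lemma 3.** *Suppose $K=o(p^2)$ and $\|\bar G_k\cdots\bar G_1\|_F\to_p0$. Then the TV distance between the laws of $(\mathcal T,u_0,u_k)$ and $(\mathcal T,u_0,-u_k)$ tends to zero.*

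**Proof.** We show that, given the transcript, the chain is close to a linear Gaussian chain.

*Step I.* Jensen's inequality gives $\|\bar G_j\|\le E(\|G_j\|\mid\mathcal T)$. By (A.1), (A.2) and Markov's inequality, there are $\epsilon_p\to0$ and sets of transcripts, of probability tending to one, on which
$$\max_j\|\bar G_j\|\le3,\qquad \|\bar G_k\cdots\bar G_1\|_F\le\epsilon_p,\qquad \Pr\Big(\max_j\big||u_j|^2-1\big|>\epsilon_p\,\Big|\,\mathcal T\Big)\le\epsilon_p. \tag{A.4}$$
Condition on such a transcript. All bounds below are uniform over these transcripts.

Let $\{M_s\}$ be a Frobenius-orthonormal basis of $V_j$, and put $\Phi_j(X)=\sum_sM_sXM_s^\top$. Since $y^\top\Phi_j(xx^\top)y=\|\Pi_{V_j}(yx^\top)\|_F^2$, we have
$$0\preceq\Phi_j(xx^\top)\preceq|x|^2I. \tag{A.5}$$
By (F2), the vectors $u_j$ form a Markov chain. Its transition from a point $x$ with $c|x|\le1$ is
$$N\big(c\bar G_jx,\ \{I-c^2\Phi_j(xx^\top)\}/n_j\big). \tag{A.6}$$

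We need two elementary bounds. First, let $x\sim N(0,\Gamma)$. Apply $\operatorname{var}(x^\top Bx)\le2\|\Gamma\|^2\|B\|_F^2$ to each entry of $\Phi_j(xx^\top)$ and sum. The matrices $M_s\otimes M_s$ are orthonormal, so
$$E\|\Phi_j(xx^\top)-\Phi_j(\Gamma)\|_F^2\le2\|\Gamma\|^2\Big\|\sum_sM_s\otimes M_s\Big\|_F^2\le2K\|\Gamma\|^2. \tag{A.7}$$
Second, for $A\succeq0$ and $B\succ0$,
$$\mathrm{TV}\{N(\mu,A),N(\mu,B)\}\le2\|B^{-1/2}(A-B)B^{-1/2}\|_F. \tag{A.8}$$
This is trivial when the norm exceeds $1/2$. Otherwise it follows from Pinsker's inequality and $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

*Step II.* Put $\tilde u_0=u_0$. With $\Gamma_j=\operatorname{cov}(\tilde u_j)$, define recursively
$$\tilde u_j=c\bar G_j\tilde u_{j-1}+\xi_j,\qquad \xi_j\sim N(0,\Psi_j/n_j),\qquad \Psi_j=I-c^2\Phi_j(\Gamma_{j-1}),$$
using independent innovations. We prove by induction that this is well defined for large $p$, that $\|\Gamma_j\|=O(1/p)$, and that
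$$\mathrm{TV}\{(u_0,\ldots,u_j),(\tilde u_0,\ldots,\tilde u_j)\}=o(1). \tag{A.9}$$

The case $j=0$ is immediate. Suppose the claims hold for $j-1$. The variable $|\tilde u_{j-1}|^2$ has mean $\operatorname{tr}\Gamma_{j-1}$ and variance $O(1/p)$. By (A.4) and (A.9), it also tends to one in probability. Hence $\operatorname{tr}\Gamma_{j-1}\to1$. Taking expectations in (A.5) gives, for large $p$,
$$\gamma I\preceq\Psi_j\preceq I,\qquad \gamma=(1-c^2)/2.$$
So $\tilde u_j$ is well defined, and $\|\Gamma_j\|\le9\|\Gamma_{j-1}\|+1/n_j=O(1/p)$.

In passing from $j-1$ to $j$, the distance in (A.9) increases by at most the TV distance between the two transition laws, averaged over $\tilde u_{j-1}$. By (A.6)–(A.8), this average is at most
$$\Pr(c|\tilde u_{j-1}|>1)+2\gamma^{-1}\sqrt{2K}\,\|\Gamma_{j-1}\|=o(1)+O(\sqrt K/p)=o(1).$$
This completes the induction.

*Step III.* Given $\tilde u_0$, the vector $\tilde u_k$ is Gaussian with mean $\mu=c^k\bar G_k\cdots\bar G_1\tilde u_0$ and covariance at least $\gamma I/n_k$. Changing its sign changes only the mean. The resulting TV distance is at most $(n_k/\gamma)^{1/2}|\mu|$. Its expectation over $\tilde u_0$ is at most
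$$\{n_k/(\gamma n_0)\}^{1/2}\,\|\bar G_k\cdots\bar G_1\|_F=o(1).$$
Combine this with (A.9) for each sign, and average over transcripts. ∎

**Lemma 4.** *Assume (C1), fix $d\ge1$ with $\Lambda_d(f)>1$, and let $k=d+1$. There are $v_+,v_->0$ with $v_+/v_-=\Lambda_d(f)$ such that the following holds for every $\epsilon>0$. One can choose $c$, $\eta$ and a symmetric tridiagonal matrix $J$, indexed by $0,\ldots,k$, independently of $p$. Let $H$ be the symmetric block tridiagonal matrix with*
$$H_{jj}=J_{jj}I_{n_j},\qquad H_{j,j-1}=J_{j,j-1}G_j,$$
*and let $a_\pm$ be the normalization of $(u_0,0,\ldots,0,\pm u_k)$. Then, with probability tending to one,*
$$H\in\mathcal H,\qquad \big|\log\{a_\pm^\top f(H)a_\pm\}-\log v_\pm\big|\le\epsilon. \tag{A.10}$$

**Proof.** *Step I.* Let $Q$ minimize $\beta=\|1-Q/f\|_\infty$ over polynomials of degree at most $d$. Rescaling shows that $\Lambda_d(f)=(1+\beta)/(1-\beta)$, with $0<\beta<1$. The Chebyshev alternation theorem (Cheney, 1966, Chapter 3) gives points $x_0<\cdots<x_k$ in $[1,\kappa]$ and alternating signs $s_i$ such that
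$$Q(x_i)=(1-\beta s_i)f(x_i).$$
Take probability weights $w_i\propto\prod_{l\ne i}|x_i-x_l|^{-1}$. Divided differences of order $k$ vanish on polynomials of degree at most $d$. Thus the sign vector $s$ is orthogonal to all such polynomials in $L^2(w)$.

The orthonormal polynomials of degrees $0,\ldots,d$, followed by $s$, therefore form an orthonormal basis, whose first element is the constant one. Let $J$ represent multiplication by $x$ in this basis. It is tridiagonal with eigenvalues $x_i$. For $z_\pm=(e_0\pm e_k)/\sqrt2$, put
$$v_\pm=z_\pm^\top f(J)z_\pm=2\sum_{i:s_i=\pm1}w_if(x_i).$$
The identity $\sum_iw_is_iQ(x_i)=0$ gives $(1-\beta)v_+=(1+\beta)v_-$, as required. Now shrink $J$ slightly toward $(1+\kappa)I/2$. Its spectrum then lies in $(1,\kappa)$, and $\log\{z_\pm^\top f(J)z_\pm\}$ is within $\epsilon/2$ of $\log v_\pm$.

*Step II.* Define $H^0$ like $H$, with $U_j$ in place of $G_j$. Let $T$ be block diagonal with blocks $U_k\cdots U_{j+1}$, the last block being the identity. Then $T$ is an isometry and $H^0=T^\top(J\otimes I_{n_k})T$. So the spectrum of $H^0$ lies between the extreme eigenvalues of $J$.

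Put $y_0=u_0/|u_0|$ and $y_j=U_jy_{j-1}$, and place $y_j$ in block $j$. These orthonormal vectors span an invariant subspace on which $H^0$ acts as $J$. By (A.1) and (A.2), with probability tending to one,
$$\|H-H^0\|\le4\kappa\sqrt\eta,\qquad \max_j|u_j-y_j|\le3k\big(\sqrt\eta+\sqrt{1-c}\big).$$
Approximating $f$ uniformly by polynomials shows that $H\mapsto f(H)$ is uniformly continuous on $\mathcal H$ in operator norm, with a modulus independent of $p$. Hence (A.10) holds once $\eta$ and $1-c$ are small enough. ∎

### Appendix B. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** There are finitely many words, so it suffices to treat one, padded with identities. In (2.4) we may take $s$ of order $K/p$. The $l$th factor has mean $L_lR_l$, and its bilinear form at $(x,y)$ has variance at most $2|L_l^\top x|^2|R_ly|^2/s$. Lemma 1 applies with $\nu=O(p/K)$.

Under the independent design, the directions span $\mathbb R^p$ almost surely, so (2.2) determines $S$. The identity $E\{(\delta^\top H\delta)\delta\delta^\top\}=2H+\operatorname{tr}(H)I_p$ (Zhou et al., 2022, Lemma 1) gives $EY=H$. The centered Gaussian quadratic form $\delta^\top H\delta-\delta'^\top H\delta'$ has fourth moment $O(\|H\|_F^4)=O(p^2)$. By the Cauchy–Schwarz inequality, $E(x^\top Yy)^2\le Cp|x|^2|y|^2$. Each group has $\lfloor K/(2m)\rfloor$ pairs, so Lemma 1 again applies with $\nu=O(p/K)$. ∎

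**Proof of Theorem 1.** Put $d=2rm$ and $\Lambda=\Lambda_d(f)$.

*Step I: upper bound.* Choose $Q$ of degree at most $d$ with $f\le Q\le\Lambda f$. Then $\Lambda^{-1/2}a^\top Q(H)a$ has logarithmic error at most $\frac12\log\Lambda$. Estimate it by Proposition 1, and truncate the result to $[\min f,\max f]$. The truncated logarithm is Lipschitz, so the additional risk tends uniformly to zero.

*Step II: lower bound.* We may assume $\Lambda>1$. We may also assume $\hat v\in[\min f,\max f]$, which makes the loss bounded. Take $H$ and $a_\pm$ from Lemma 4, with $k=2rm+1$.

A linear measurement of $H$ is a known constant plus one linear measurement of each $G_j$. Hence any $(r,K)$-procedure can be simulated by a block procedure. By Lemma 2 and (C2)(b),
$$\|\bar G_k\cdots\bar G_1\|_F^2=O_p\{p(K/p^2)^{m+1}\}=o_p(1).$$
Let $\hat v_\pm$ be the output for the contrast $a_\pm$. By Lemma 3, the laws of $\hat v_+$ and $\hat v_-$ are at TV distance $o(1)$. The maximum risk is at least the average risk over these instances, restricted to $H\in\mathcal H$. By (A.10), this average is at least
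$$\tfrac12E|\log(\hat v_+/v_+)|+\tfrac12E|\log(\hat v_-/v_-)|-\epsilon-o(1)\ \ge\ \tfrac12\log(v_+/v_-)-\epsilon-o(1).$$
Let $p\to\infty$ and then $\epsilon\to0$. ∎

### Appendix C. Proof of Theorem 2

*Part (i).* The upper bound follows from Proposition 1 as in Appendix B. The design is rotation invariant, so an estimator for one fixed contrast gives an estimator for every contrast with the same maximum risk. It remains to prove the lower bound when $a$ ranges over the sphere.

Use Lemma 4 with $k=m+1$. Fix $j$, and let $x_s$ and $y_s$ be the normalized blocks $j$ and $j-1$ of the $s$th direction. The evaluations are simulated by a block procedure with $V_j=\operatorname{span}\{x_sy_s^\top:s\le K\}$.

We use Theorem 5.62 of Vershynin (2012). If $z_1,\ldots,z_K$ are independent unit vectors in $\mathbb R^D$, with $K\le D$ and $Ez_sz_s^\top=I/D$, then their Gram matrix $\mathcal G$ satisfies
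$$E\|\mathcal G-I\|\le C\Big\{\log K\cdot E\max_s\sum_{t\ne s}\langle z_s,z_t\rangle^2\Big\}^{1/2}.$$
Take $z_s=x_s\otimes y_s$. Spherical tail bounds give $\max_{s\ne t}\langle z_s,z_t\rangle^2\le C(\log p)^2/p^2$ outside an event of probability $p^{-4}$. By (C2)(b),
$$E\|\mathcal G-I\|=O\big(\{K(\log p)^3/p^2\}^{1/2}\big)\to0.$$
Since $K\ge p$ for large $p$, the Gaussian singular value bound also gives $\|\sum_sy_sy_s^\top\|\le CK/p$ with probability tending to one.

Condition on a design for which this bound and $\mathcal G\succeq I/2$ hold for every $j$. For any fixed $b$,
$$E|\bar G_jb|^2=\frac1{n_j}\sum_i\|\Pi_{V_j}(e_ib^\top)\|_F^2\le\frac2{n_j}\sum_s(y_s^\top b)^2\le C\frac K{p^2}|b|^2.$$
The $\bar G_j$ are conditionally independent. Therefore $E\|\bar G_k\cdots\bar G_1\|_F^2\le p(CK/p^2)^{m+1}\to0$. Lemma 3 and the argument of Appendix B finish the proof.

*Part (ii).* Put $d=2m+2$. Write the approximating polynomial as $Q(x)=q_0+q_1x+x^2Q_1(x)$, where $Q_1$ has degree at most $2m$. With $b=Ha$,
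$$a^\top Q(H)a=q_0+q_1a^\top b+b^\top Q_1(H)b.$$
In one round we obtain both $b$, by (2.3), and the estimator of $Q_1(H)$ from Proposition 1. Since $b$ is deterministic and $|b|\le\kappa$, the upper bound follows.

For the lower bound, take the matrix $J$ of Lemma 4, with rows $0,\ldots,d+1$. Represent rows $1,\ldots,d$ as before by a Gaussian chain, now in dimension $p-2$ and with $k=d-1=2m+1$. Represent the two end rows by single coordinates $e,e'$, with diagonal entries $J_{00}$ and $J_{d+1,d+1}$. Join $e$ to the first block by the vector $J_{10}u_0$. Join $e'$ to the last block by $\pm J_{d+1,d}u_k$. Call the resulting matrices $H_\pm$. After a rotation we may assume $a=(e+e')/\sqrt2$.

Replace $G_j,u_0,u_k$ in $H_+$ by $U_j,y_0,y_k$. The resulting matrix acts as $J$ on the span of $e,y_0,\ldots,y_k,e'$. On the orthogonal complement it agrees with its middle part, whose spectrum lies between the extreme eigenvalues of $J$. Also, $H_-$ is $H_+$ conjugated by the reflection of $e'$. Step II of Lemma 4 therefore shows that, for small $\eta$ and $1-c$ and with probability tending to one,
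$$H_\pm\in\mathcal H,\qquad |\log\{a^\top f(H_\pm)a\}-\log v_\pm|\le\epsilon.$$

There is only one round, so the directions are independent of the chain. The answers are a function of $(\mathcal T,u_0,\pm u_k)$ for a one-round block procedure. Since $\lceil k/2\rceil=m+1$, Lemmas 2 and 3 apply. The lower bound follows as in Appendix B. ∎

### Appendix D. Proof of Theorem 3

*Part (i).* Write $x=(\kappa+1)/2-\{(\kappa-1)/2\}\cos\phi$. The Poisson kernel identity gives
$$x^{-1}=\kappa^{-1/2}\sum_{j\in\mathbb Z}\rho^{|j|}e^{\mathrm ij\phi}. \tag{D.1}$$
Thus $H^{-1}=\sum_{j\ge0}Q_j(H)$, where $Q_j$ has degree $j$ and $\|Q_j(H)\|\le2\kappa^{-1/2}\rho^j$. The matrix
$$W=\sum_{i+j<d}Q_i(H)SQ_j(H)$$
is a fixed combination of words of length at most $d$. Since $\|S\|\le\kappa$ and $(1-\rho)^{-2}\le\kappa$,
$$\|H^{-1}SH^{-1}-W\|\le4\sum_{n\ge d}(n+1)\rho^n\le\frac{4(d+1)\rho^d}{(1-\rho)^2}\le4\kappa(d+1)\rho^d.$$
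The target lies in $[\kappa^{-2},\kappa]$, where the logarithm is $\kappa^2$-Lipschitz. Proposition 1 and truncation to this interval give the upper bound, using only (C2)(a).

For the lower bound, fix known gradients with sum zero and $S=I_p$. Take the losses $\ell(X_i,\hat\theta+\delta)=g_i^\top\delta+\delta^\top H\delta/2$. An evaluation then reveals only $\delta^\top H\delta$. Theorem 1, or Theorem 2(i), gives the limiting lower bound $\frac12\log\Lambda_d(x^{-2})$. For $R_{\rm sw}(r,K)$ this uses only (C2)(b).

Let $Q$ and $\beta$ be as in Lemma 4 for $f(x)=x^{-2}\le1$. Then
$$\tfrac12\log\Lambda_d(f)=\operatorname{artanh}\beta\ge\beta\ge\|f-Q\|_\infty.$$
By squaring (D.1), the Fourier coefficient of $f$ at frequency $d+1$ is at least $(d+2)\rho^{d+1}/\kappa$. The corresponding coefficient of $Q$ is zero. So $\|f-Q\|_\infty$ is at least this number.

*Part (ii).* Put $\mu=\log p/\log(p^2/K)$. Then $K=p^{2-1/\mu}$, and $\mu\ge1$ for large $p$. The risk is nonincreasing in both $r$ and $K$.

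Suppose $r\mu$ is at most an integer $L$ along a subsequence. Along it, $r\le L$ and $K\le p^{2-1/L}$. The lower bound in (i), with $r=m=L$, keeps the risk away from zero.

Suppose instead that $r\mu\to\infty$, and fix $L$. For every large $p$, either $r\ge L$ or $\mu\ge L+1$. Hence
$$R_{\rm sw}(r,K)\le\max\big\{R_{\rm sw}(L,K),\ R_{\rm sw}(1,\lfloor p^{2-1/(L+1)}\rfloor)\big\}.$$
Apply the upper bound in (i) with $(r,m)=(L,1)$ and $(1,L)$. The limit superior is at most $4\kappa^3(2L+1)\rho^{2L}$, which tends to zero as $L\to\infty$. ∎

### Appendix E. Proof of Theorem 4

Put $\Lambda=\Lambda_{2rm}(x^{-2})$ and $v=a^\top H^{-2}a$.

*Step I.* In model (2.6), relation (2.1) holds without a limit. Choose $Q$ of degree at most $2rm$ with $x^{-2}\le Q\le\Lambda x^{-2}$. Let $\hat v$ be the positive part of $1+\epsilon$ times the estimator of $a^\top Q(H)a$ in Proposition 1. With probability tending uniformly to one,
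$$v\le\hat v\le(1+2\epsilon)\Lambda v.$$
On this event the interval $a^\top\hat\theta\pm z_{1-\alpha/2}(\hat v/N)^{1/2}$ contains the exact Wald interval. It is therefore honest, with inflation at most $\{(1+2\epsilon)\Lambda\}^{1/2}$.

*Step II.* Suppose an honest procedure has inflation at most $\lambda<\Lambda^{1/2}$. Take $H$ and $a_\pm$ from Lemma 4, with $d=2rm$ and $\epsilon$ so small that $\lambda'=\lambda e^\epsilon\Lambda^{-1/2}<1$.

When $H\in\mathcal H$, put $V=H^{-2}/N\preceq I_p$ and draw $\theta_0\sim N(0,pI_p-V)$. Given the chain, $\hat\theta$ is then $N(0,pI_p)$. The residuals $Z_i-\bar Z$ are independent of $(\theta_0,\hat\theta)$, with a law that does not depend on the chain. When $H\notin\mathcal H$, draw $\hat\theta$ and the residuals from these same laws and generate the answers by (E.1) below. These variables can thus be treated as the procedure's independent randomness. Since $\bar Z=H\hat\theta$,
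$$\ell(X_i,\theta)=\tfrac12\theta^\top H\theta-\hat\theta^\top H\theta-(Z_i-\bar Z)^\top\theta. \tag{E.1}$$
So the $N$ loss values at one point reveal a single linear measurement of $H$. By Lemmas 2 and 3, the laws of the intervals reported for $a_+$ and $a_-$ are at TV distance $o(1)$.

By (A.10) and the inflation bound, the interval for $a_-$ has length at most $2\lambda z_{1-\alpha/2}(e^\epsilon v_-/N)^{1/2}$ with probability tending to one. The same therefore holds for $a_+$. By (A.10), this length is at most $\lambda'$ times the Wald length for $a_+$.

Given the chain and everything the procedure observes, $\theta_0$ is Gaussian with covariance $V-V^2/p\succeq(1-1/p)V$. The average coverage for $a_+$ is consequently at most
$$\Pr\{|N(0,1)|\le\lambda'z_{1-\alpha/2}\}+o(1).$$
The limit is below $1-\alpha$, which contradicts honesty. ∎
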